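# The Limits of Graphical Approximation of a Gaussian Sensor Network Through AUC Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider how well a graphical model can imitate a Gaussian distribution when quality is measured by the area under the ROC curve (AUC) of the test between them. Khajavi and Kuh introduced this criterion for covariance selection. For $n$ normally distributed sensors in the plane, with a noiseless Gaussian kernel of fixed bandwidth, they reported that $1-\mathrm{AUC}$ of tree models decays exponentially in $n$. We ask how much better other graphs and other distributions can do on this network.

With high probability, covariance selection on every graph with $o(n^2)$ edges gives
$$1-\mathrm{AUC}=\exp\Big(-\big(\tfrac{\sqrt2}{6}+o(1)\big)\,n^{3/2}\log n\Big).$$
The decay is therefore superexponential, and it remains so whenever a fixed fraction of the edges is missing. We bound the exponent from below at every edge density. To leading order, the bound is tight up to a factor of two in the number of edges, and we find the exact optimum for chordal graphs. Among all densities, Gaussian or not, that are Markov on a graph of treewidth $o(n)$, the best constant is $(\sqrt2-1)/6$, and white noise attains it. Versions of these results hold in every fixed spatial dimension.

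## I. Introduction

Graphical models trade accuracy for cheap inference. For Gaussian data and a given graph, the standard model comes from Dempster's covariance selection [3], which minimizes the Kullback–Leibler (KL) divergence. The Chow–Liu algorithm [4] finds the best tree for the same cost.

Khajavi and Kuh [1] judge such a model by the AUC of the likelihood ratio test against the true distribution. They bound the AUC through the eigenvalues of a correlation approximation matrix (CAM). They report exponential decay of $1-\mathrm{AUC}$ for tree models of two synthetic examples: an equicorrelated matrix and a random sensor network with a Gaussian kernel. For the first example, they later showed that stars and chains of order proportional to $n$ keep the AUC away from one [2]. We take up the second example and ask: *how far can its AUC be improved by adding edges, or by giving up covariance selection?*

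Several earlier results bear on this question. Jog and Loh [5] use conditional mutual information to bound the KL cost of a missing edge. Csikvári and Szegedy [6] bound the determinant of the covariance selection model on general graphs when all edge correlations are equal. For Green's functions of elliptic operators, accurate approximations with nearly linear sparsity exist [7]. For the Gaussian kernel, factorial decay of prediction errors is known [8], [9], as are determinant bounds on the line [10]. The relation between kernel eigenvalues and Vandermonde matrices is understood for a fixed point set in the flat limit [11]. These results do not give the AUC exponent for a graph that may be non-chordal and may be chosen after the sensor locations are seen. For that purpose we estimate every eigenvalue of all $2^n$ principal submatrices at once.

Our results concern noiseless observations, a fixed bandwidth and a fixed spatial dimension $D$. The table gives the smallest attainable value of $-\log(1-\mathrm{AUC})/(n^{3/2}\log n)$ for $D=2$. The entries hold with high probability and up to $o(1)$. Here $\gamma\in(0,1)$ is fixed and $F(\gamma)=1-\frac32\gamma^{1/2}+\frac12\gamma^{3/2}$.

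| Models | Best constant |
|---|---|
| Covariance selection, $o(n^2)$ edges | $\frac{\sqrt2}{6}$ |
| Covariance selection, chordal, at most $\gamma n^2/2$ edges | $\frac{\sqrt2}{6}F(1-\sqrt{1-\gamma})$ |
| Covariance selection, at most $\gamma n^2/2$ edges | at least $\frac{\sqrt2}{6}F(\gamma)>0$ |
| All Markov densities, treewidth $o(n)$ | $\frac{\sqrt2-1}{6}$ |

For $D=1$ and $\gamma=1/2$, a bipartite graph attains the general lower bound and halves the best chordal exponent. For $D=2$, any Markov density whose $1-\mathrm{AUC}$ decays at most exponentially needs $\Omega(n^{3/2}\log n)$ edges. Since the plots in [1] average over networks, we also prove superexponential decay of that average for tree models. All these statements are asymptotic. They do not dispute the finite simulations or the equicorrelated example in [1].

Section II sets up the detection problem and proves three general inequalities. Section III describes the spectra of the submatrices. Section IV proves the lower bounds, and Section V gives the matching examples. Section VI concludes.

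## II. Detection Problem Framework

### A. Models and the AUC exponent

Let $X\sim P=\mathcal N(0,\Sigma)$ on $\mathbb R^n$, with $\Sigma\succ0$. Variances and mutual informations refer to $P$. We write $\Sigma_S$ for a principal submatrix and $\partial i$ for the neighbors of $i$ in a graph $G$.

A model $Q$ with density $f_Q$ is *Markov on $G$* if $X_A$ and $X_B$ are conditionally independent under $Q$ given $X_S$ whenever $S$ separates $A$ from $B$.

The *covariance selection model* $Q_G=\mathcal N(0,\Sigma^G)$ minimizes $\mathrm{KL}(P\|Q)$ over Gaussians that are Markov on $G$. The matrix $\Sigma^G$ agrees with $\Sigma$ on the diagonal and on edges, and its inverse $K$ vanishes on non-edges [3]. Hence
$$\operatorname{tr}(\Sigma K)=n,\qquad \mathrm{KL}(P\|Q_G)=\tfrac12\log\det\Sigma^G-\tfrac12\log\det\Sigma. \tag{1}$$
For any zero-mean Gaussian model with precision matrix $K$, the CAM is $\Sigma K$.

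The AUC is the probability that a draw from $Q$ has a larger ratio $f_Q/f_P$ than an independent draw from $P$, with ties counted as one half. Equivalently,
$$2(1-\mathrm{AUC})=\iint\min\{f_P(x)f_Q(y),\,f_P(y)f_Q(x)\}\,dx\,dy. \tag{2}$$

**Definition 1. AUC exponent.** The exponent of $Q$ is $\mathcal E(Q)=-\log\big(2(1-\mathrm{AUC})\big)$. It is zero for a perfect model.

**Lemma 1. Exponent and CAM.** We have $\mathcal E(Q)\ge-2\log\int\sqrt{f_Pf_Q}$. For a zero-mean Gaussian model with CAM eigenvalues $\lambda_i$,
$$\tfrac12\sum_i|\log\lambda_i|-n\log2\le\mathcal E(Q)\le\tfrac12\sum_i|\log\lambda_i|. \tag{3}$$
Moreover, $|\mathcal E(Q_G)-\mathrm{KL}(P\|Q_G)|\le n$.

*Proof.* The first claim is the known Chernoff–Bhattacharyya bound [1], [12]. It follows by replacing the minimum in (2) with a geometric mean. For Gaussians the squared integral is $\prod_i2\sqrt{\lambda_i}/(1+\lambda_i)$, which gives the left side of (3).

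For the right side, diagonalize both covariances. A minimum of two products is at least the product of the minima. So (2) is at least the product of its one-dimensional versions, which equal $\frac4\pi\arctan u_i\ge u_i$ with $u_i=e^{-|\log\lambda_i|/2}$.

Finally, for $Q_G$, (1) gives $\frac12\sum_i|\log\lambda_i|=\mathrm{KL}(P\|Q_G)+\sum_i\log^+\lambda_i$. The last sum lies between $0$ and $\sum_i\lambda_i=n$. ∎

### B. Two bounds valid on every graph

On a non-chordal graph, $\Sigma^G$ generally has no closed form. The next lemma avoids computing it.

**Lemma 2. Neighborhood bound.** For every graph $G$ and nonempty vertex set $U$,
$$2\,\mathrm{KL}(P\|Q_G)\ge\sum_{i\in U}\log\operatorname{Var}(X_i\mid X_{\partial i})-\log\frac{\det\Sigma}{\det\Sigma_{U^c}}-|U|\log(en).$$

*Proof.* Let $K=(\Sigma^G)^{-1}$. By (1), $K^{1/2}\Sigma K^{1/2}\preceq nI$, so $K\Sigma K\preceq nK$. Row $i$ of $K$ is supported on $\{i\}\cup\partial i$. Therefore
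$$K_{ii}^2\operatorname{Var}(X_i\mid X_{\partial i})\le\operatorname{Var}\big((KX)_i\big)\le nK_{ii}.$$
Hadamard's inequality now gives $\det K_U\le\prod_{i\in U}n/\operatorname{Var}(X_i\mid X_{\partial i})$.

By the chain rule, the KL divergence is at least the expected divergence between the conditional laws of $X_U$ given $X_{U^c}$. Under $Q_G$ this law has precision $K_U$. Dropping the nonnegative trace and mean terms in the Gaussian formula gives
$$2\,\mathrm{KL}(P\|Q_G)\ge-\log\det K_U-\log\det\operatorname{Cov}(X_U\mid X_{U^c})-|U|.$$
The last determinant is $\det\Sigma/\det\Sigma_{U^c}$. ∎

The next lemma allows non-Gaussian models. Without conditioning, its proof bounds the order-$\frac12$ dependence measure of Lapidoth and Pfister [13].

**Lemma 3. Separator bound.** Let $A,B,S$ partition the vertices. If $X_A$ and $X_B$ are conditionally independent given $X_S$ under $Q$, then
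$$\mathcal E(Q)\ge I(X_A;X_B\mid X_S)-|A|\log2.$$

*Proof.* Fix $X_S$. Let $u$ and $v$ be the canonical variates of $X_A$ and $X_B$ under the conditional law of $P$. They form $\min(|A|,|B|)$ independent standard normal pairs. Their correlations $\rho_j$ do not depend on $X_S$, and $I(X_A;X_B\mid X_S)=-\frac12\sum_j\log(1-\rho_j^2)$.

Let $g(u,v)$ be the square root of their joint density. Completing the square gives
$$\int g(u,v)\,dv=Me^{-|u|^2/4},\qquad M=\prod_j\sqrt2\,(1-\rho_j^2)^{1/4},$$
and likewise with $u$ and $v$ exchanged. Under the conditional law of $Q$, the pair $(u,v)$ has a product density $f_1(u)f_2(v)$. By Cauchy–Schwarz,
$$\iint g\sqrt{f_1f_2}\le\Big(\iint gf_1\Big)^{1/2}\Big(\iint gf_2\Big)^{1/2}\le M.$$
Passing to a statistic cannot decrease the Bhattacharyya coefficient, so the coefficient of the two conditional laws is at most $M$. Integrating over $X_S$ gives $\int\sqrt{f_Pf_Q}\le M$. Apply Lemma 1. ∎

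## III. The Sensor Network and Its Submatrices

**Definition 2. Sensor network.** Fix $D\ge1$ and a bandwidth $\sigma>0$. Draw $n$ independent standard normal locations in $\mathbb R^D$, and let $z_i$ be the $i$th location divided by $\sigma$. Set
$$\Sigma(i,j)=e^{-|z_i-z_j|^2/2}.$$
The example in [1] is the case $D=2$.

Put $\kappa=1+1/D$ and
$$L_n=\frac{(D!\,n)^{1/D}\log n}{D},\qquad \Lambda_n=\frac{nL_n}{2\kappa}=\frac{(D!)^{1/D}}{2(D+1)}\,n^{\kappa}\log n.$$
In the plane, $\Lambda_n=\frac{\sqrt2}6n^{3/2}\log n$.

Positive constants $c,C$ may change from line to line. They and all $o(1)$ terms depend only on $D$, $\sigma$ and parameters declared fixed. In particular, they are uniform over subsets, graphs and models. We write $\nu_j(M)$ for the $j$th largest singular value of $M$.

**Theorem 4. Spectra of all principal submatrices.** There are events $\Omega_n$ of probability $1-O(n^{-2})$ on which, for every $S$ and every $1\le j\le|S|$,
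$$-\log\nu_j(\Sigma_S)=L_n\big[(j/n)^{1/D}+o(1)\big],\qquad -\log\nu_j(\Sigma_S)\le Cj^{1/D}\log n.$$
On $\Omega_n$ we also have $\max_i|z_i|\le R:=C_0\sqrt{\log n}$ for a constant $C_0$.

*Proof.* See Appendix A. ∎

Summing over $j$ gives
$$-\tfrac12\log\det\Sigma_S=\Lambda_n\big[(|S|/n)^\kappa+o(1)\big]. \tag{4}$$
For $i\notin S$, the variance $\operatorname{Var}(X_i\mid X_S)$ is at least the smallest eigenvalue of $\Sigma_{S\cup\{i\}}$. Thus
$$-\log\operatorname{Var}(X_i\mid X_S)\le\min\Big\{L_n\big[(|S|/n)^{1/D}+o(1)\big],\ C(|S|+1)^{1/D}\log n\Big\}. \tag{5}$$

Unless stated otherwise, the results below hold on $\Omega_n$ for all large $n$.

## IV. Lower Bounds for the AUC Exponent

### A. Covariance selection

Define
$$F(\gamma)=\kappa\int_\gamma^1\big(t^{1/D}-\gamma^{1/D}\big)\,dt=1-\gamma^\kappa-\kappa(1-\gamma)\gamma^{1/D}.$$
This function decreases strictly from $F(0)=1$ to $F(1)=0$. The empty graph gives the model $Q_\emptyset=\mathcal N(0,I)$.

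**Theorem 5. Bounds for a given number of edges.** Let $1\le m\le\binom n2$ and $\gamma=2m/n^2$. Let $G$ be any graph with at most $m$ edges, possibly depending on the sensor locations.

(a) We have $(F(\gamma)-o(1))\Lambda_n\le\mathcal E(Q_G)\le(1+o(1))\Lambda_n$.

(b) If $m\ge n$, then $\mathcal E(Q_\emptyset)-\mathcal E(Q_G)\le Cn(m/n)^{1/D}\log n$.

(c) If $G$ is chordal, then $\mathcal E(Q_G)\ge\big(F(1-\sqrt{1-\gamma})-o(1)\big)\Lambda_n$.

*Proof.* By Lemma 1, we may replace each exponent by the KL divergence.

(a) Let $U$ consist of the $\lceil(1-\gamma)n\rceil$ vertices of smallest degree. Their average degree is at most $\gamma n$. By (5) and concavity,
$$\tfrac12\sum_{i\in U}\log\operatorname{Var}(X_i\mid X_{\partial i})\ge-\Lambda_n\big[\kappa(1-\gamma)\gamma^{1/D}+o(1)\big].$$
By (4), $-\frac12\log(\det\Sigma/\det\Sigma_{U^c})=\Lambda_n[1-\gamma^\kappa+o(1)]$. Lemma 2 gives the lower bound, since $n\log n=o(\Lambda_n)$. The upper bound follows from $\mathrm{KL}(P\|Q_G)\le\mathrm{KL}(P\|Q_\emptyset)=-\frac12\log\det\Sigma$.

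(b) Apply Lemma 2 with $U$ equal to the whole vertex set, and use the second bound in (5). The KL improvement over $Q_\emptyset$ is at most $C\sum_i(|\partial i|+1)^{1/D}\log n$. Concavity finishes the proof.

(c) Order the vertices so that the earlier neighbors $\mathrm{pa}(i)$ of each vertex form a clique. The chordal factorization [14] gives
$$\det\Sigma^G=\prod_i\operatorname{Var}(X_i\mid X_{\mathrm{pa}(i)}). \tag{6}$$
Put $\beta=1-\sqrt{1-\gamma}$, $u_i=|\mathrm{pa}(i)|/n\le i/n$ and $b_i=\min(i/n,\beta)$. Then
$$\sum_iu_i\le n(\beta-\beta^2/2)\le\sum_ib_i.$$
The concave function $u^{1/D}-\beta^{1/D-1}u/D$ is maximized on $[0,i/n]$ at $b_i$. Summing over $i$ gives
$$\sum_iu_i^{1/D}\le\sum_ib_i^{1/D}=\frac n\kappa\big[1-F(\beta)+o(1)\big].$$
Now use (1), (4), (5) and (6). ∎

**Remark:** By (a), $\mathcal E(Q_G)=(1+o(1))\Lambda_n$ for every graph with $o(n^2)$ edges. This includes the Chow–Liu tree. An exponent of order $n$, or even $o(\Lambda_n)$, requires a fraction $1-o(1)$ of all possible edges.

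### B. Arbitrary Markov densities

We now drop both moment matching and Gaussianity.

**Theorem 6. Bounds for all densities.** Let $Q$ be any model with a density that is Markov on $G$.

(a) Fix a sequence $w_n=o(n)$. If $G$ has treewidth at most $w_n$, then
$$\mathcal E(Q)\ge\big(1-2^{-1/D}-o(1)\big)\Lambda_n.$$

(b) Fix $\gamma_0<1$. If $G$ has average degree $\bar d\le\gamma_0n$, then $\mathcal E(Q)\ge c\Lambda_n/(\bar d+1)$.

*Proof.* (a) We use the standard separator construction. Put $\delta=\sqrt{(w_n+1)/n}$ and root a tree decomposition of width at most $w_n$. While more than $\delta n$ vertices are unmarked, choose a lowest node whose subtree contains more than $\delta n$ unmarked vertices. Add its bag to $S$, and mark all vertices in the subtree.

There are at most $1/\delta$ rounds, so $|S|\le\delta n$. A component of $G-S$ either is never marked, or lies in the subtree of one child of the chosen node when it is first marked. In both cases it has at most $\delta n$ vertices.

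We can therefore group the components into sets $A$ and $B$, each of size $n/2+o(n)$. By (4),
$$I(X_A;X_B\mid X_S)=\tfrac12\log\frac{\det\Sigma_{A\cup S}\det\Sigma_{B\cup S}}{\det\Sigma_S\det\Sigma}=\Lambda_n\big[1-2\cdot2^{-\kappa}+o(1)\big].$$
Apply Lemma 3.

(b) Fix $\theta\in(\sqrt{\gamma_0},1)$, so that $x=\theta^2n/(\bar d+1)\ge1$ for large $n$. Let $U$ consist of the $\lceil(1-\theta)n\rceil$ vertices of smallest degree. By Markov's inequality, each satisfies $|\partial i|+1\le(\bar d+1)/\theta$. Put $a=\lceil(1-\theta)x/2\rceil$. Then $a\le x$ and $a\le|U|$.

Let $M=(\Sigma^{-1})_U$, whose determinant is $\det\Sigma_{U^c}/\det\Sigma$. Run Cholesky elimination on $M$, always choosing the largest remaining pivot, and let $A$ be the first $a$ indices. The pivots are nonincreasing, so (4) gives
$$\frac{\log\det M_A}{a}\ge\frac{\log\det M}{|U|}=L_n[\theta_*+o(1)],\qquad\theta_*=\frac1{1-\theta}\int_\theta^1t^{1/D}dt>\theta^{1/D}.$$
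Let $S$ be the set of neighbors of $A$ outside $A$, and let $B$ contain the remaining vertices. Then $|A\cup S|\le\theta n$. Applying (5) to each of the $a$ successive conditional variances gives
$$2I(X_A;X_B\mid X_S)=\log\det\operatorname{Cov}(X_A\mid X_S)+\log\det M_A\ge aL_n\big[\theta_*-\theta^{1/D}-o(1)\big].$$
Lemma 3 completes the proof, because $L_n\to\infty$ and $aL_n\ge c\Lambda_n/(\bar d+1)$. ∎

**Remark:** By (b), the AUC tends to one for every Markov density on a graph that misses a fixed fraction of the edges. The positive result of [2] therefore has no analogue for this network. For $D\ge2$, an exponent $O(n)$ requires $\Omega(n^\kappa\log n)$ edges.

### C. Averaging over networks

The event $\Omega_n^c$ could dominate an average of $1-\mathrm{AUC}$, so the quantity plotted in [1] needs a separate argument.

**Proposition 1. Averaged AUC of trees.** With expectation over the sensor locations, for large $n$,
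$$\mathbb E\Big[\max_{T\text{ a tree}}\big(1-\mathrm{AUC}(Q_T)\big)\Big]\le e^{-cn^\kappa}.$$

*Proof.* See Appendix B. ∎

## V. Examples That Attain the Bounds

### A. Higher-order star approximation

The star of order $p$ [2] joins $p$ hubs to each other and to all other vertices. It is chordal.

**Proposition 2.** Fix $\beta\in(0,1)$. Some star of order $p=\lfloor\beta n\rfloor$ has at most $(2\beta-\beta^2)n^2/2$ edges and satisfies $\mathcal E(Q_G)\le(F(\beta)+o(1))\Lambda_n$.

*Proof.* The number of edges is $pn-p(p+1)/2$. Order the sensors greedily, choosing at each step the largest conditional variance $v_j$ given those already chosen. Use the first $p$ as hubs. The $v_j$ are nonincreasing, and every other sensor has variance at most $v_{p+1}$ given the hubs.

Fix $0<\delta<\beta$. The number $-\log v_{p+1}$ is at least the average of $-\log v_j$ over the last $\lceil\delta n\rceil$ hubs. By (4), this average is at least $L_n[(\beta-\delta)^{1/D}-o(1)]$. Since $\delta$ is arbitrary, (4) and (6) give
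$$-\tfrac12\log\det\Sigma^G\ge\Lambda_n\big[\beta^\kappa+\kappa(1-\beta)\beta^{1/D}-o(1)\big].$$
Use (1) and Lemma 1. ∎

Taking $\beta=1-\sqrt{1-\gamma}$ shows that Theorem 5(c) is sharp for every fixed $\gamma\in(0,1)$. Taking $\beta=\gamma$ reaches the lower bound of Theorem 5(a) with at most twice the edge budget.

### B. Local clique approximation

**Proposition 3.** For $n\le m\le\binom n2$, some graph with at most $m$ edges satisfies
$$\mathcal E(Q_\emptyset)-\mathcal E(Q_G)\ge cn(m/n)^{1/D}\log n.$$

*Proof.* Put $p=\lfloor2m/n\rfloor\ge2$. Disjoint $p$-cliques use at most $m$ edges. If a clique $S$ lies in a ball of radius $r$, inequality (11) of Appendix A gives
$$\log\det\Sigma_S\le p\log p+\sum_{j=2}^p\big(2k_j\log r-\log k_j!\big),$$
where $k_j$ has order $j^{1/D}$.

If $p>\sqrt n$, take $\lfloor n/p\rfloor$ arbitrary cliques and $r=R$. If $p\le\sqrt n$, divide $[-R,R]^D$ into at most $\sqrt n/2$ cubes, each inside a ball of radius $r=n^{-1/(3D)}$. Forming cliques within the cubes leaves at most $n/2$ sensors unused.

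In both cases there are at least $n/(2p)$ cliques, each with $\log\det\Sigma_S\le-cp^\kappa\log n$. The matrix $\Sigma^G$ is block diagonal, so (1) and Lemma 1 give the claim. ∎

In the plane, the best use of $m\ge n$ edges in covariance selection thus lowers the exponent by $\Theta(\sqrt{mn}\log n)$.

### C. White noise approximation

**Proposition 4.** For $v=\exp(-2^{-1/D}L_n)$, the model $Q=\mathcal N(0,vI)$ has $\mathcal E(Q)=(1-2^{-1/D}+o(1))\Lambda_n$.

*Proof.* The CAM eigenvalues are $\nu_j(\Sigma)/v$. By (3) and Theorem 4,
$$\mathcal E(Q)/\Lambda_n=\kappa\int_0^1\big|t^{1/D}-2^{-1/D}\big|\,dt+o(1)=1-2^{-1/D}+o(1).\qquad∎$$

This model is Markov on every graph, so Theorem 6(a) is sharp on each graph that it covers. Theorem 6(b) has the right order when $\bar d$ is bounded.

### D. Bipartite approximation on the line

**Proposition 5.** Let $D=1$ and $n=2a$. Sort the sensors, and let $G$ join every odd position to every even position. With probability $1-O(n^{-2})$,
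$$\mathcal E(Q_G)=\big(\tfrac14+o(1)\big)\Lambda_n.$$

Here $\gamma=1/2$ and $F(\gamma)=(1-\gamma)^2$. So this graph attains Theorem 5(a), while the best chordal constant is $1/2$.

*Proof.* Only the upper bound is needed. Put $c_i=\prod_{j\ne i}|z_i-z_j|^{-1}$. On $\Omega_n$ we have $c_i\ge(2R)^{-n}$. Before sorting, conditioning on $z_i$ gives $\mathbb E\sqrt{c_i}\le C^n$. Hence $\max_ic_i\le e^{Cn}$ outside an event of exponentially small probability.

The divided difference of order $n-1$ vanishes on polynomials of degree at most $n-2$, and its coefficients are $\pm c_i$ with alternating signs. Thus, for polynomials $f,g$ of degree below $a$,
$$\sum_{i\text{ odd}}c_if(z_i)g(z_i)=\sum_{i\text{ even}}c_if(z_i)g(z_i).$$
Let $\pi_0,\dots,\pi_{a-1}$ be the orthonormal polynomials of this common inner product.

Under $P$ we can write $Y_i:=e^{z_i^2/2}X_i=\sum_{l\ge0}\xi_lz_i^l/\sqrt{l!}$ with independent standard normals $\xi_l$. Define
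$$O_j=\sum_{i\text{ odd}}c_i\pi_j(z_i)Y_i,\qquad E_j=\sum_{i\text{ even}}c_i\pi_j(z_i)Y_i,\qquad T_j^\pm=\frac{O_j\pm E_j}{\sqrt2}.$$
The vectors $O$ and $E$ are orthogonal transforms of the odd and even parts of $(\sqrt{c_i}Y_i)_i$. The variable $T_j^+$ contains no $\xi_l$ with $l<j$, and $T_j^-$ contains none with $l<a$. For $j\le a$,
$$\sum_{l\ge j}\sum_i\frac{c_iz_i^{2l}}{l!}\le\frac{\Gamma}{j!},\qquad\Gamma=e^{Cn\log\log n}.$$
Cauchy–Schwarz therefore gives $\operatorname{Var}T_j^+\le\Gamma/j!$ and $\operatorname{Var}T_j^-\le\Gamma/a!$.

Define a precision matrix $K\succ0$ by
$$X^{\mathsf T}KX=\frac1{2\Gamma}\sum_{j<a}\Big[j!\,(T_j^+)^2+(2\cdot a!-j!)\,(T_j^-)^2\Big].$$
The sum equals $a!\sum_ic_iY_i^2-2\sum_j(a!-j!)O_jE_j$, so $K$ vanishes on the non-edges of $G$. The variance bounds give $\operatorname{tr}(K\Sigma)\le n$. Also,
$$\log\det K\ge\sum_{j<a}\log j!+a\log a!-o(n^2\log n)=\big(\tfrac38-o(1)\big)n^2\log n.$$
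Since $\Lambda_n=\frac14n^2\log n$ and $Q_G$ minimizes the KL divergence,
$$\mathrm{KL}(P\|Q_G)\le-\tfrac12\log\det(K\Sigma)\le\big(\tfrac14+o(1)\big)\Lambda_n.$$
Apply Lemma 1. ∎

## VI. Conclusion

For the planar sensor network of [1], the AUC exponent of covariance selection on a tree is $(\frac{\sqrt2}{6}+o(1))n^{3/2}\log n$. Covariance selection with a subquadratic number of edges cannot change this leading term. Allowing arbitrary densities on graphs of sublinear treewidth reduces it by exactly the factor $1-1/\sqrt2$, and that reduction needs no edges at all.

Two gaps remain. For general graphs of positive edge density we have not determined the exact constant, except in the case of Proposition 5. We also do not know whether Theorem 6(b) has the right order when the average degree grows.

The noiseless assumption is essential. Independent sensor noise of fixed variance bounds the spectrum from below, and the exponent of covariance selection is then $O(n)$.

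## Appendix A. Proof of Theorem 4

We first bound Vandermonde determinants, whose lower tails permit a union bound over all subsets. We then pass deterministically from determinants to smallest eigenvalues. That step is a quantitative version of the rank argument for moment matrices familiar from Cayley–Bacharach theory [15].

There are $N_k=\binom{k+D}{D}$ monomials of degree at most $k$. Let $k_s$ be the least $k\ge1$ with $N_k\ge s$. Then $k_s=(D!\,s)^{1/D}+O(1)$ and $N_{k_s}\le Cs$. Put
$$V_{S,k}=(z_i^\alpha)_{i\in S,\,|\alpha|\le k},\qquad V_S=V_{S,k_{|S|}},\qquad\ell(s)=\log\frac{n\log n}{s},\qquad\psi(s)=s^{1/D}\ell(s).$$
For large $n$, the function $s^{1/(2D)}\ell(s)$ increases on $[1,n]$. Hence $\psi$ increases, and
$$\log n\le\psi(s)\le n^{1/D}\log\log n,\qquad\sum_{j\le s}\frac{\psi(j)}j\le2D\psi(s),\qquad k_s\log R\le C\psi(s). \tag{7}$$

**Step 1: Determinants.** Let $\xi\sim\mathcal N(0,\sigma^{-2})$ and $b_0=\max\{1,\sup_{r\in\mathbb C}\mathbb E|\xi-r|^{-1/2}\}<\infty$. Let $z$ be distributed as $z_1$. Suppose a polynomial $h$ has degree at most $k$ and lexicographically leading term $z^\alpha$, with coefficient one. We claim that
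$$\mathbb E|h(z)|^{-1/(2k)}\le b_0^{|\alpha|/k}\le b_0. \tag{8}$$
Write $z=(\xi,z')$ and condition on $z'$. Almost surely $h=h_0(z')\prod_{l\le\alpha_1}(\xi-r_l)$, where $h_0$ again has leading coefficient one. Hölder's inequality bounds the contribution of the product by $b_0^{\alpha_1/k}$. Induction on the number of variables proves (8).

Fix $S$ of size $s$. Choose $s$ columns of $V_S$ in increasing lexicographic order, and let $W_j$ be the leading principal minors of this square matrix, with $W_0=1$. Given the first $j-1$ points, $W_j/W_{j-1}$ is a polynomial in the $j$th point to which (8) applies. Hence $\mathbb E|W_s|^{-1/(2k_s)}\le b_0^s$.

By Markov's inequality, the probability that some $S$ of size $s$ has $|W_s|<e^{-8k_ss\ell(s)}$ is at most
$$\big(b_0\,(en/s)\,e^{-4\ell(s)}\big)^s\le e^{-3s\ell(s)}\le n^{-3}$$
for large $n$. Let $\Omega_n$ be the event that this happens for no $s$ and that $\max_i|z_i|\le R$. For a suitable $C_0$, it has probability $1-O(n^{-2})$.

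On $\Omega_n$, Cauchy–Binet and (7) give
$$\det(V_SV_S^{\mathsf T})\ge e^{-Cs\psi(s)},\qquad\|V_S\|\le e^{C\psi(s)}. \tag{9}$$
The determinant is the product of the squared singular values, so
$$\nu_{s-l+1}(V_S)\ge e^{-Cs\psi(s)/l}\qquad(1\le l\le s). \tag{10}$$

**Step 2: A vector with small moments has many large entries.** Let $0<\eta\le1$ and $t=\lceil\eta s\rceil$. Let $\mu\in\mathbb R^S$, labeled so that $1=|\mu_1|\ge\dots\ge|\mu_s|$. Put
$$\varepsilon=\max_{|\alpha|\le k_s+k_t}\Big|\sum_{i\in S}\mu_iz_i^\alpha\Big|.$$
By (9), $\varepsilon>0$. In this step and the next we prove that $\varepsilon\ge e^{-C\psi(s)/\eta}$, with $C$ independent of $\eta$. We may assume $\varepsilon<1$.

Let $w_j=-\log\max(|\mu_j|,\varepsilon)$ and $a_j=\frac1j\sum_{i\le j}w_i$, so that $a_1=0$. Suppose $j<t$ and $|\mu_j|>\varepsilon$. With $J=\{1,\dots,j\}$, consider
$$H=V_J^{\mathsf T}\operatorname{diag}(\mu_1,\dots,\mu_j)V_J.$$
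Each entry of $H$ is a moment of $\mu$ of degree at most $2k_j\le k_s+k_t$, minus the terms with $i>j$. Its absolute value is at most $\varepsilon+n|\mu_{j+1}|R^{2k_j}$. By (7), $\|H\|\le e^{-w_{j+1}+C\psi(j)}$.

On the other hand, the product of the $j$ nonzero singular values of $H$ is $\det(V_JV_J^{\mathsf T})\prod_{i\le j}|\mu_i|$. By (9), this is at least $e^{-ja_j-Cj\psi(j)}$. Comparing the two bounds gives
$$w_{j+1}\le a_j+C\psi(j),\qquad a_{j+1}-a_j\le C\psi(j)/j.$$
The same inequalities hold at all smaller indices. Summing them and using (7) gives $w_{j+1}\le C\psi(s)$.

If $|\mu_t|\le\varepsilon$, take the last $j$ with $|\mu_j|>\varepsilon$. Then $w_{j+1}=-\log\varepsilon$, and the claim follows. Otherwise we have shown that $|\mu_t|\ge e^{-C\psi(s)}$, which is trivial when $t=1$.

**Step 3: Many large entries force a large moment.** Let $l=\lceil t/2\rceil$ and $M=\operatorname{diag}(\mu)V_{S,k_t}$. Restricting $M$ to its first $t$ rows and using (10) gives $\nu_l(M)\ge e^{-C\psi(s)}$. Also by (10), $\nu_{s-l+1}(V_S)\ge e^{-C\psi(s)/\eta}$.

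In $\mathbb R^s$, the span of the first $l$ left singular vectors of $M$ meets the span of the first $s-l+1$ left singular vectors of $V_S$ in a nonzero vector. It follows that
$$\|M^{\mathsf T}V_S\|\ge\nu_l(M)\,\nu_{s-l+1}(V_S)\ge e^{-C\psi(s)/\eta}.$$
Every entry of $M^{\mathsf T}V_S$ has absolute value at most $\varepsilon$, so its norm is at most $Cs\varepsilon$. This proves the claim.

**Step 4: Lower bounds on eigenvalues.** The matrix $\Sigma$ is the Gram matrix of the vectors $\phi(z_i)$, where
$$\phi(z)=e^{-|z|^2/2}\big(z^\alpha/\sqrt{\alpha!}\big)_{\alpha}.$$
For a unit vector $y\in\mathbb R^S$, apply the claim to $\mu_i$ proportional to $y_ie^{-|z_i|^2/2}$. The largest of these numbers has absolute value at least $n^{-C}$. With $k=k_s+k_t$ we obtain $y^{\mathsf T}\Sigma_Sy\ge n^{-C}\varepsilon^2/k!$. Therefore
$$-\log\nu_s(\Sigma_S)\le k\log k+C\psi(s)/\eta.$$
For $\eta=1$, the right side is at most $Cs^{1/D}\log n$. For $\eta=(\log n)^{-1/2}$, it is at most $L_n[(s/n)^{1/D}+o(1)]$ by (7). Interlacing with a $j\times j$ principal submatrix gives the corresponding bounds for $\nu_j(\Sigma_S)$.

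**Step 5: Upper bounds on eigenvalues.** Suppose $S$ lies in a ball of radius $r$. By translation invariance, we may center the ball at the origin. For $j\ge2$, fewer than $j$ coordinates of $\phi$ have degree below $k_j$. The other coordinates have squared norm
$$e^{-|z|^2}\sum_{l\ge k_j}|z|^{2l}/l!\le r^{2k_j}/k_j!.$$
Bounding the Gram matrix of these remaining coordinates by its trace gives
$$\nu_1(\Sigma_S)\le s,\qquad\nu_j(\Sigma_S)\le s\,r^{2k_j}/k_j!\quad(2\le j\le s). \tag{11}$$
Take $r=R$ and use $\log k_j!\ge k_j\log k_n-2k_n$. This yields $-\log\nu_j(\Sigma_S)\ge L_n[(j/n)^{1/D}-o(1)]$. ∎

## Appendix B. Proof of Proposition 1

Choose $k=\lfloor c_1n^{1/D}\rfloor$, with $c_1>0$ small enough that $N_k\le n/4$ for large $n$. Put $r=\sqrt{k/20}-2$, and call sensor $i$ *far* if $|z_i|>r$. The probability that more than $n/4$ sensors are far is at most
$$2^n(Ce^{-cr^2})^{n/4}\le e^{-cn^\kappa}.$$
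Assume from now on that at most $n/4$ are far.

Let $\Pi$ project onto the coordinates of $\phi$ of degree at least $k$. Extend $\phi$ analytically to $\mathbb C^D$. For complex $z$ with $|z|\le r+2$,
$$\|\Pi\phi(z)\|^2\le e^{2|z|^2}|z|^{2k}/k!\le e^{-k}.$$
By Cauchy's estimate, both the norm and the Lipschitz constant of $\Pi\phi$ are at most $e^{-k/2}$ on the real ball of radius $r+1$.

Root any tree $T$. For a vertex $i$ with parent $j$, put
$$\delta=|z_i-z_j|,\qquad\rho=e^{-\delta^2/2},\qquad e_i=\frac{\phi(z_i)-\rho\phi(z_j)}{\sqrt{1-\rho^2}}.$$
At the root, put $e_i=\phi(z_i)$. The corresponding linear forms in $X$ are independent standard normals under $Q_T$. Hence the CAM is similar to the Gram matrix of the $e_i$.

Let $\mathcal W$ be spanned by $\ker\Pi$ together with $\phi(z_i)$ and $e_i$ for all far $i$. Its dimension is at most $3n/4$. We claim that every $e_i$ is within $4e^{-k/2}$ of $\mathcal W$. This is clear for far vertices and for the root. For any other vertex there are two cases.

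- If $\delta\le1$, then $\|\Pi(\phi(z_i)-\rho\phi(z_j))\|\le(\delta+1-\rho)e^{-k/2}\le2\delta e^{-k/2}$, and $\sqrt{1-\rho^2}\ge\delta/2$.
- If $\delta>1$, then $\phi(z_i)$ and $\phi(z_j)$ are each within $e^{-k/2}$ of $\mathcal W$, and $\sqrt{1-\rho^2}\ge1/2$.

Thus at least $n/4$ CAM eigenvalues are at most $16ne^{-k}$. By (3), every tree satisfies
$$\mathcal E(Q_T)\ge\tfrac n8\big(k-\log(16n)\big)-n\log2\ge cn^\kappa.$$
Adding the probability of the exceptional event proves the proposition. ∎
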